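# What Variance Reduction Needs from Each Loss: Optimal Rates near Interpolation and Acceleration without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of SGD with adaptive Polyak or line-search stepsizes improve as a finite sum approaches interpolation, and they need only the average loss to be convex. The variance-reduced versions also assume that every loss is convex, which Jiang and Stich believed to be necessary. We prove two results about this assumption. First, we determine the randomized query complexity of minimizing a convex average of $n$ smooth, possibly non-convex losses at every distance $\sigma^2$ from interpolation. Up to absolute constants it is
$$\min\Big\{\frac{LD^2}{\varepsilon}\Big(1+\frac{\sigma^2}{\varepsilon}\Big),\ n+n^{3/4}\sqrt{\frac{LD^2}{\varepsilon}}\Big\}.$$
Under interpolation and strong convexity it is $\min\{\kappa,n^{3/4}\sqrt\kappa\}\log(1/\varepsilon)$. Thus on interpolated problems no algorithm improves on the rate of SGD during the first $\sqrt n$ passes, even when all losses have the same minimizers and agree up to constant factors. Second, it is enough for each loss to be convex *at the solution*. Under this condition, which allows a non-convex average, a new method needs $O(n\log\log n+\sqrt{nLD^2/\varepsilon})$ queries. Under interpolation it needs $O(\sqrt{nLD^2/\varepsilon})$ queries and no full gradient.

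## 1 Introduction

There are two standard ways to remove the noise that slows down SGD on a finite sum. One is interpolation: if a single point minimizes every loss, the stochastic gradients vanish there. The other is variance reduction, which subtracts stored gradients so that the same happens on any finite sum.

Jiang and Stich [11] designed stepsizes for both. Their methods AdaSPS and AdaSLS have a rate that moves from $1/\sqrt T$ to $1/T$ as the problem approaches interpolation, and the individual losses may be non-convex. Their variance-reduced methods need $\widetilde O(n+1/\varepsilon)$ gradients, but assume that each loss is convex. They name this assumption as a drawback and state their belief that it cannot be removed.

Interpolation is a natural candidate to replace it. It bounds the variance by the suboptimality, which is the main use of individual convexity in the analysis of SVRG. For quadratic losses it even implies individual convexity, because a quadratic that is bounded below is convex. This raises two questions. What is the best possible rate at a given distance from interpolation when only the average is convex? And how much convexity of the losses does fast variance reduction use?

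### 1.1 Main contributions

Write $K=LD^2/\varepsilon$ and $S=\sigma^2/\varepsilon$. Table 1 compares our results with earlier ones.

- In Section 3 we answer the first question up to absolute constants, for all $n$ and $S$ and for all randomized algorithms. The rate of AdaSPS and AdaSLS is optimal until it meets the rate of Katyusha X [2], and no combination of the two does better. In particular, interpolation does not replace individual convexity.
- In Section 4 we show that star-convexity of the losses at a solution does replace it. We obtain the accelerated finite-sum rate without convexity of the losses or of their average.

| Assumption | Method | Interpolation | General $\sigma^2$ |
|---|---|---|---|
| $f$ convex | AdaSPS, AdaSLS [11] | $O(K)$ | $O(K(1+S))$ |
| $f_i$ convex | AdaSVRPS [11] | $O(n\log K+K)$ | $O(n\log K+K)$ |
| $f_i$ convex | VRADA [14] | $O(n\log\log n+\sqrt{nK})$ | $O(n\log\log n+\sqrt{nK})$ |
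| $f$ convex | **best possible (Theorem 2)** | $\Theta(\min\{K,n^{3/4}\sqrt K\})$ | $\Theta(\min\{K(1+S),\,n+n^{3/4}\sqrt K\})$ |
| $f_i$ star-convex | **Algorithm 1 (Theorem 6)** | $O(\sqrt{nK})$ | $O(n\log\log n+\sqrt{nK})$ |

*Table 1: Queries needed for expected suboptimality $\varepsilon$ when every loss is $L$-smooth.*

### 1.2 More related work

For convex losses, accelerated variance reduction [1, 14] nearly matches the lower bound of Woodworth and Srebro [17]. Optimal rates in terms of the distance from interpolation are known when each query uses a fresh sample [15, 18]. Those lower bounds do not cover algorithms that make many passes over a fixed dataset.

For a convex average of non-convex losses, Allen-Zhu [2] obtained the $n^{3/4}$ upper bound. Zhou and Gu [20] and Zhang, Shu and He [19] proved matching lower bounds for span-type methods under mean-squared smoothness, where a single loss may have smoothness constant $\sqrt nL$. Peng, Tang and Jia [13] recently obtained tight bounds under individual smoothness for non-convex and Polyak–Łojasiewicz objectives. Our lower bound shares with theirs the idea of spreading a hidden direction thinly over the losses. It must in addition keep the average convex and control the infimum of every loss. We also use randomly rotated chains [17, 4] and a smoothed indicator of progress [3].

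Acceleration for one star-convex function is studied in [8]. Wang and Wibisono [16] obtained it from the random mixing times of Even et al. [5], and we use the same device. Stochastic and variance-reduced variants appear in [6]. We know of no $\sqrt{nK}$ bound in this literature. Our method also uses a consensus penalty (see, e.g., [7]), accelerated coordinate descent [12], and the SVRG correction [10] in the proxy-function form of [11].

## 2 Problem setup and background

### 2.1 Notations

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. Each $f_i$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz. The function $f$ has a minimizer $x^\star$ with $\|x^\star\|\le D$ and value $f^\star$. Following [9, 11], the distance from interpolation is
$$\sigma_f^2=f^\star-\frac1n\sum_{i=1}^n\inf f_i .$$
The problem is *interpolated* if $\sigma_f^2=0$.

A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Algorithms may be randomized, may query arbitrary points, and may know all parameters of the problem class. The *complexity* of a class is the least worst-case expected number of queries that suffices, in every dimension, to output $\hat x$ with $\mathbb Ef(\hat x)-f^\star\le\varepsilon$. We write $s_+=\max\{s,0\}$.

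### 2.2 SGD and variance reduction without individual convexity

**Proposition 1 (known).** *Let $f$ be convex and $\sigma_f^2\le\sigma^2$, and start from $x_0$.*

*(a) SGD with stepsize $\eta\le\frac1{2L}$ and averaging has expected error at most $\frac{\|x_0-x^\star\|^2}{\eta T}+2L\eta\sigma^2$ after $T$ queries.*

*(b) SVRG with momentum [2] has expected error at most $\frac{8L\|x_0-x^\star\|^2}{\sqrt n\,k^2}$ after $k$ epochs, each using at most $3n$ queries in expectation.*

These give $O(K(1+S))$ and $O(n+n^{3/4}\sqrt K)$ queries. By [11, Theorem 1], the first rate is also attained, without knowledge of $\sigma$, by projected AdaSLS and by projected AdaSPS with exact infima, when their constants are tuned to $L$ and $D$. All proofs, including one of Proposition 1, are in Appendix B.

## 3 Optimal rates without individual convexity

### 3.1 Complexity bounds

Below, $K_0$ is a sufficiently large absolute constant, and $\Theta$ hides only absolute constants.

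**Theorem 2 (General convex).** *Let $n\ge1$, $\sigma\ge0$ and $K\ge K_0$. The class of problems with $f$ convex and $\sigma_f^2\le\sigma^2$ has complexity*
$$\Theta\big(\min\{K(1+S),\ n+n^{3/4}\sqrt K\}\big).$$

**Theorem 3 (Strongly convex + interpolation).** *Let $n\ge1$, $\kappa=L/\mu\ge K_0$ and $\Delta/\varepsilon\ge K_0$. The class of interpolated problems with $f$ $\mu$-strongly convex and $f(0)-f^\star\le\Delta$ has complexity*
$$\Theta\big(\min\{\kappa,\ n^{3/4}\sqrt\kappa\}\,\log(\Delta/\varepsilon)\big).$$
*This lower bound, and that of Theorem 2 for $\sigma=0$, hold on instances with $f^\star=0$ and $\frac14f\le f_i\le3f$ everywhere.*

**Discussion.** Under interpolation, SGD is optimal for all $K\le n^{3/2}$, that is, for about $\sqrt n$ passes. With convex losses it is overtaken after $O(\log\log n)$ passes at the latest. Away from interpolation, Theorem 2 says when the $\widetilde O(n+K)$ guarantee of [11] is out of reach. For example, if $K=n$, the complexity is $\Theta(n\min\{1+S,n^{1/4}\})$.

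### 3.2 The hard instances

The lower bounds rest on one family of instances.

**Lemma 4.** *There are absolute constants $C\ge1\ge c>0$ with the following property. For all integers $m,N,J\ge1$ there are a dimension $d$ and random functions $g_1,\dots,g_m$ on $\mathbb R^d$, with average $g$, such that:*

*(a) Each $g_i$ is $C\sqrt m$-smooth. The average is $(c/N^2)$-strongly convex, with $\min g=0$, $g(0)\le CN$ and $\|\arg\min g\|^2\le CN^3$.*

*(b) $|g_i-g|\le C\sqrt m\,\min\{1,g/N\}$ everywhere.*

*(c) Every algorithm making at most $c\,mNJ$ queries outputs a point with $g(\hat x)\ge16^{1-J}N$ with probability at least $9/10$.*

The average is a chain of $NJ$ gates. A gate passes information to the next one only at points well aligned with a secret direction. Each loss holds one of $m$ orthogonal pieces of that direction, so opening a gate takes $\Omega(m)$ queries.

Two features make this compatible with convexity and interpolation. A closed gate is convex and depends *linearly* on its secret direction, so it can be divided among the losses exactly. The pieces are also clipped, so that a loss differs from the average by $O(\sqrt m)$ in value however long the chain is. The clipping error depends only on pieces the algorithm has already seen, so every loss can correct for it without revealing anything.

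## 4 Variance reduction with star-convex losses

We now drop convexity of $f$ and assume only that
$$f_i(x^\star)\ge f_i(x)+\langle\nabla f_i(x),x^\star-x\rangle\qquad\text{for all }i\text{ and }x.\tag{SC}$$
This is the inequality through which convexity usually enters the analysis of Polyak stepsizes. It does not require $x^\star$ to minimize $f_i$. It holds for convex losses. It also holds for every smooth nonnegative loss that is positively homogeneous of degree two in $x-x^\star$, so $f$ can be far from convex.

### 4.1 Algorithm design: separate iterates, shared momentum

Analyses such as [1, 14] bound $\|\nabla f_i(x)-\nabla f_i(y)\|^2$ by the Bregman divergence between two iterates. Condition (SC) gives no such bound. We instead give each loss its own iterate and work with
$$P(w_1,\dots,w_n)=\frac1n\sum_{i=1}^n\Big[F_i(w_i)+\frac\beta2\|w_i-\bar w\|^2\Big],\qquad\bar w=\frac1n\sum_iw_i .$$
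Under interpolation we take $F_i=f_i$. Otherwise we fix an anchor $y$ and use the linear correction from the proxy functions of [11]:
$$F_i(x)=f_i(x)+\langle\nabla f(y)-\nabla f_i(y),x\rangle.\tag{1}$$
This preserves both the average and (SC).

Accelerated coordinate descent on $P$ would pay for the squared distance $nD^2$ to $(x^\star,\dots,x^\star)$. Since this target lies on the diagonal, all blocks can share *one* momentum variable, and the cost drops to $D^2$. This saves a factor $\sqrt n$ in the number of queries.

### 4.2 Algorithm and convergence

**Algorithm 1 (Shared momentum).** Input: $x_0$, functions $F_i$, penalty $\beta$, horizon $T$.

1. Set $w_1=\dots=w_n=z=x_0$, $t=0$ and $\Lambda=L+\beta$.
2. Draw $\xi\sim\mathrm{Exp}(1)$ and let $t'=\min\{t+\xi,T\}$. Set $w_j\leftarrow z+(t/t')^2(w_j-z)$ for all $j$, then $t\leftarrow t'$.
3. If $t=T$, return $\hat x=\bar w$.
4. Draw $i$ uniformly and compute $g=\nabla F_i(w_i)+\beta(w_i-\bar w)$.
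5. Set $w_i\leftarrow w_i-g/\Lambda$ and $z\leftarrow z-\frac t{2n\Lambda}g$. Go to step 2.

A run makes $T$ queries in expectation, plus $n$ if (1) is used. The method stores $O(n)$ vectors. Writing $w_j$ as a common vector plus $r_j/t^2$ leaves the $r_j$ unchanged in step 2, so an iteration takes $O(d)$ arithmetic operations.

**Lemma 5.** *Assume (SC).*

*(a) If $\sigma_f^2=0$, $F_i=f_i$ and $\beta=L$, then $\mathbb Ef(\hat x)-f^\star\le8nL\|x_0-x^\star\|^2/T^2$.*

*(b) If $F_i$ is given by (1) and $\beta=(2b+1)L$ with $b\ge1$, then*
$$\mathbb Ef(\hat x)-f^\star\le\frac{16\,b\,nL\|x_0-x^\star\|^2}{T^2}+\frac{f(y)-f^\star}{b}.$$

**Theorem 6 (Individual star-convexity).** *Assume (SC). Repeated runs of Algorithm 1 reach expected error $\varepsilon$ with*
$$O\big(n\log\log(4n)+\sqrt{nK}\big)$$
*queries in expectation. If also $f(x)-f^\star\ge\frac\mu2\|x-x^\star\|^2$ for all $x$, and $f(0)-f^\star\le\Delta$ with $\Delta\ge2\varepsilon$, then $O((n+\sqrt{n\kappa})\log(\Delta/\varepsilon))$ queries suffice. Under interpolation these bounds improve to $O(\sqrt{nK})$ and $O(\sqrt{n\kappa}\log(\Delta/\varepsilon))$, and no full gradient is computed.*

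**Discussion.** For $K\ge n^{3/2}$, Theorems 2 and 6 are separated by a factor $n^{1/4}$. Convexity of the average at all points, even together with interpolation, is therefore worth less than convexity of each loss at the single point $x^\star$. Theorem 6 also improves the rate of AdaSVRPS under weaker assumptions on the losses and without a projection. Unlike AdaSVRPS, it uses knowledge of $L$.

## 5 Conclusion and future work

We found the optimal rate for a convex average of smooth losses at every distance from interpolation, and showed that star-convexity of the losses is enough for accelerated variance reduction. Some assumption on the individual losses is thus necessary, as Jiang and Stich expected, but it can be much weaker than convexity.

Our lower bounds need high dimension, and we have not determined the exact strongly convex rate for $\sigma>0$. It also remains open whether a Polyak or line-search rule can replace $L$ in Algorithm 1, and whether its rate is possible with $O(d)$ memory.

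# Appendix

## A Technical preliminaries

We use three standard facts.

- An $L$-smooth function $h$ satisfies $\|\nabla h\|^2\le2L(h-\inf h)$.
- A convex function that is a pointwise minimum of $L$-smooth functions is $L$-smooth, because subtracting $\frac L2\|\cdot\|^2$ makes it concave.
- For a function with locally Lipschitz gradient, smoothness and strong convexity follow from Hessian bounds that hold almost everywhere. Hessians below are meant in this sense.

**Lemma 7.** *Under (SC), let $G_i(x)=f_i(x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x-x^\star\rangle$. Then $\frac1n\sum_iG_i=f-f^\star$, and for all $x,w$,*
$$G_i(x)\ge0,\qquad\|\nabla G_i(x)\|^2\le2LG_i(x),\qquad G_i(x)\le2G_i(w)+L\|x-w\|^2.$$

*Proof.* The identity holds because $\nabla f(x^\star)=0$. Put $\omega(s)=f_i(x^\star+s(x-x^\star))-f_i(x^\star)$. Condition (SC) gives $\omega(s)\le s\omega'(s)$, so $\omega(s)/s$ is nondecreasing for $s>0$. Hence $\omega(1)\ge\omega'(0)$, which is $G_i(x)\ge0$. The gradient bound follows from the first fact above. Finally, smoothness and Young's inequality give $G_i(x)\le G_i(w)+\frac1{2L}\|\nabla G_i(w)\|^2+L\|x-w\|^2$. ∎

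## B Proofs of main results

### B.1 Proof of Proposition 1

(a) We have $\mathbb E_i\|\nabla f_i(x)\|^2\le2L(f(x)-f^\star+\sigma^2)$. By convexity of $f$ and $\eta\le\frac1{2L}$,
$$\mathbb E\|x_{t+1}-x^\star\|^2\le\mathbb E\|x_t-x^\star\|^2-\eta\,\mathbb E[f(x_t)-f^\star]+2L\eta^2\sigma^2 .$$
Sum over $t$ and apply Jensen's inequality.

(b) The argument is that of [2]. Let $p=1/n$, $\eta=\sqrt p/(2L)$ and $\lambda=p/\eta=2L/\sqrt n$. An epoch from $x$ sets $x_0=x$ and iterates
$$x_{t+1}=x_t-\eta v_t,\qquad v_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x)+\nabla f(x).$$
It stops after each step with probability $p$, and outputs its last iterate $y^+=x_{\tau+1}$.

The conditional variance of $v_t$ is at most $L^2\|x_t-x\|^2$. Smoothness and convexity of $f$ therefore give, for any fixed $u$,
$$\mathbb Ef(x_{t+1})-f(u)\le\frac{\mathbb E\|x_t-u\|^2-\mathbb E\|x_{t+1}-u\|^2}{2\eta}+\eta L^2\,\mathbb E\|x_t-x\|^2 .$$
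Taking $u=x^\star$ shows that the second moments are $O((1+p)^t)$, so they are summable against the law of $\tau$. For every $u$ we have $\mathbb E\|x_\tau-u\|^2=p\|x-u\|^2+(1-p)\mathbb E\|y^+-u\|^2$. Average the inequality over $\tau$, use $\eta L^2=\lambda/4$, and set $g=\lambda(x-y^+)$. This gives
$$\mathbb Ef(y^+)-f(u)\le\mathbb E\Big[\langle g,x-u\rangle-\frac{\|g\|^2}{4\lambda}\Big].\tag{2}$$

Start with $A=0$ and with $y$ and $z$ equal to the initial point. In each epoch choose $a>0$ with $2\lambda a^2=A+a=:A^+$, run from $x=(Ay+az)/A^+$, and set $z^+=z-ag$. Add (2) for $u=y$ and $u=x^\star$ with weights $A$ and $a$. This shows that $A(f(y)-f^\star)+\frac12\|z-x^\star\|^2$ does not increase in expectation. After $k$ epochs, $A\ge k^2/(8\lambda)$. ∎

### B.2 Proof of Lemma 4

Here $C$ denotes absolute constants that may change from line to line. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let
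$$H(s)=\int_{-\infty}^s\min\{(a-1)_+,1\}\,da .$$
The function $H$ is convex and $1$-smooth, vanishes on $(-\infty,1]$, and satisfies $s-2\le H(s)\le s_+$.

**Step 1: a convex gate.** Let $0<\tau\le1/8$, and let $v\in\mathbb R^p$ be a unit vector. For $y=(t,\zeta)\in\mathbb R\times\mathbb R^p$ write $\rho=\|y\|$ and $u=\langle v,\zeta\rangle$. Define
$$V(\rho)=\int_0^\rho\min\{(s-\tau)_+,2\}\,ds,\qquad\varphi(\rho)=\int_0^\rho\chi(s)\big(1-\chi(s/2\tau)\big)\,ds,$$
$$W(y)=V(\rho)-\gamma\,\varphi(\rho)\,u .$$
The function $\varphi$ vanishes on $[0,2\tau]$ and is constant on $[2,\infty)$. It satisfies $0\le\varphi'\le1$, $\rho|\varphi''|\le C$ and $\varphi\le\min\{\rho,2\}$. For $\rho\ge8\tau$ it also satisfies $\varphi\ge\frac12\min\{\rho,1\}$.

Since $|u|\le\rho$, the Hessian of $\varphi(\rho)u$ has norm at most an absolute constant $C_0$. It vanishes unless $2\tau\le\rho\le2$. The function $V(\|y\|)$ is convex and $1$-smooth, and on that range its Hessian is at least $\frac12I$. Fix
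$$\gamma=\min\{1/4,\,1/(2C_0)\},\qquad\alpha=\gamma/8,\qquad M=16/\gamma .$$
Then $W$ is convex and $2$-smooth. It vanishes for $\rho\le\tau$, so $W\ge0$. Using $V(\rho)\ge2(\rho-\tau)-2$ and differentiating, we also get
$$W(y)\ge\rho-3,\qquad\|\nabla W(y)\|\le2\min\{\rho,2\}.$$

Call $y$ *closed* if $\rho\le8\tau$ or $|u|\le\alpha\rho$. Put $q=(1,Mv)$ and $\eta=32M\tau$. We claim that
$$\langle\nabla W(y),q\rangle\le\eta\qquad\text{for closed }y.\tag{3}$$
If $\rho\le8\tau$, the left side is at most $16\tau(1+M)\le\eta$. Otherwise
$$\langle\nabla W(y),(0,v)\rangle=V'\frac u\rho-\gamma\varphi-\gamma\varphi'\frac{u^2}\rho\le\Big(2\alpha-\frac\gamma2\Big)\min\{\rho,1\}=-\frac4M\min\{\rho,1\},$$
while $\partial_tW\le4\min\{\rho,1\}$. This proves (3).

The gate is
$$\Gamma(y,t')=\min_{s\ge0}\big\{W(y-sq)+\eta s+H(s-t')\big\}.$$
The expression in braces is jointly convex, coercive in $s\ge0$, and $2$-smooth in $(y,t')$. So $\Gamma$ is convex, nonnegative and $2$-smooth. It has three further properties.

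- **(G1)** $\Gamma(y,t')\ge t-t'-5$, because $W(y-sq)\ge t-s-3$ and $H(s-t')\ge s-t'-2$.
- **(G2)** $\Gamma(rq,r)\le\eta r$ for $r\ge0$, by taking $s=r$.
- **(G3)** If $y$ is closed and $t'\ge-1$, then $\Gamma(y,t')=W(y)$ and $\nabla\Gamma(y,t')=(\nabla W(y),0)$.

For (G3), note that $s=0$ is optimal by (3). So the differentiable upper bound $W(y)+H(-t')$ touches $\Gamma$ at this point, and the two gradients agree.

**Step 2: the average function.** Set
$$r=32N,\qquad\tau=\frac1{32Mr},\qquad\mu_0=\frac1{M^2r^2},\qquad\delta_k=4^{1-k},$$
so that $\eta r=1$. A *stage* has variables $w=(y_1,\dots,y_N,y_{N+1})$. Here $y_j=(t_j,\zeta_j)$ for $j\le N$, and $y_{N+1}=t_{N+1}$ is a scalar. Let
$$\Phi(a,w)=H(a-t_1)+\sum_{j=1}^N\Gamma(y_j,t_{j+1}).$$
Each gate has its own vector $v$, which we suppress in the notation.

We use $J$ stages, of total dimension $d_0$. Let $U\in\mathbb R^{d\times d_0}$ have orthonormal columns, and write $U^\top x=(\delta_1w^1,\dots,\delta_Jw^J)$. Define
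$$F(x)=\sum_{k=1}^J\delta_k^2\,\Phi(a_k,w^k)+\frac{\mu_0}2\|x\|^2,\qquad a_1=r,\quad a_{k+1}=2t^k_{N+1}.$$
Each $H$ or $\Gamma$ term is $2$-smooth in $x$, and each coordinate of $U^\top x$ occurs in at most two of them. Thus $F$ is $5$-smooth and $\mu_0$-strongly convex.

Since $F(0)\le r$ and $F(x)\ge\frac{\mu_0}2\|x\|^2$, the minimizer $x^\star$ has $\|x^\star\|^2\le R^2:=2M^2r^3$. The minimum value $F^\star$ does not depend on $U$ or on the vectors $v$, since changing them is an orthogonal change of variables.

We claim that
$$t^k_{N+1}\le r/2\quad\Longrightarrow\quad F(x)-F^\star\ge N\delta_k^2 .\tag{4}$$
It suffices to treat the smallest such $k$, for which $a_k\ge r$. By (G1), stages $k,\dots,J$ and their part of the regularizer contribute at least $\delta_k^2(a_k-r/2-7N)$.

Replace $w^k$ by $w^\circ=(rq,\dots,rq,r)$ and all later stages by zero. The other terms of $F$ do not change. By (G2), $\Phi(a_k,w^\circ)\le a_k-r+N$, and we also have $\frac{\mu_0}2\|w^\circ\|^2\le N$. Stage $k+1$, if present, now contributes at most $2r\delta_{k+1}^2=\delta_k^2r/8$, and later stages contribute zero. So $F$ drops by at least $\delta_k^2(3r/8-9N)=3N\delta_k^2$, which proves (4).

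**Step 3: the individual losses.** For each gate choose orthonormal vectors $v_1,\dots,v_m\in\mathbb R^p$, called its *frame*. Set $v=m^{-1/2}\sum_lv_l$ and $u_l=\langle v_l,\zeta\rangle$. Let $\psi(s)=s\chi(|s|)$, which is bounded and equals $s$ on $[-1,1]$. Define
$$h_i(y)=\gamma\,\varphi(\|y\|)\Big[\frac1m\sum_{l=1}^m\psi(u_l)-\psi(u_i)\Big],$$
$$E_i(w)=\sum_{j=1}^N\chi(s_j)\,h_i(y_j),\qquad s_j=\sum_{l=j+1}^{N+1}(\|y_l\|-\tau)_+^2,$$
$$\mathcal E_i(x)=\sqrt m\sum_{k=1}^J\delta_k^2E_i(w^k).$$
Since $\sum_ih_i=0$, we have $\sum_i\mathcal E_i=0$.

Put $b_j=\min\{\|y_j\|,1\}$. The bounds on $\varphi$ and $|\psi(u_l)|\le\min\{\|y\|,2\}$ give
$$|h_i(y_j)|\le Cb_j^2,\qquad\|\nabla h_i(y_j)\|\le Cb_j,\qquad\|\nabla^2h_i(y_j)\|\le C .$$
The function $s_j$ is a squared distance to a convex set, so it is $2$-smooth with $\|\nabla s_j\|=2\sqrt{s_j}$. Hence $\chi(s_j)$ has gradient and Hessian bounded by $C$. It vanishes near $w$ unless $j\in I:=\{j\le N:s_j\le2\}$.

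If $I$ is nonempty, the bound $s_{\min I}\le2$ gives $\sum_{j\in I}b_j^2\le1+4+2N\tau^2\le6$. Therefore $|E_i|\le C$. For a direction $e=(e_1,\dots,e_{N+1})$, the product rule and Cauchy–Schwarz give
$$|\nabla^2E_i[e,e]|\le C\sum_{j\in I}\big(b_j^2\|e\|^2+b_j\|e\|\|e_j\|+\|e_j\|^2\big)\le C\|e\|^2 .$$
Different stages use orthogonal coordinates, so $\mathcal E_i$ is $C\sqrt m$-smooth.

Suppose $k$ is the first stage with $E_i(w^k)\ne0$. Then $|\mathcal E_i(x)|\le C\sqrt m\,\delta_k^2$. Moreover $|t^k_{N+1}|\le\tau+\sqrt2\le r/2$, so (4) applies. Hence for all $x$,
$$|\mathcal E_i(x)|\le C\sqrt m\,\min\{1,(F(x)-F^\star)/N\}.\tag{5}$$

**Step 4: distant queries.** For a large absolute constant $C_1\ge1$, set
$$g_i(x)=\chi\Big(\frac{\|x\|}{2R}\Big)\big(F(x)-F^\star+\mathcal E_i(x)\big)+C_1(\|x\|-R)_+^2 .$$
The average $g$ is the same expression without $\mathcal E_i$.

Both $F-F^\star$ and, by (5), $\mathcal E_i$ vanish at $x^\star$ together with their gradients. On the ball $\|x\|\le4R$, their values and gradients are therefore at most $CR^2$ and $CR$ times their smoothness constants. It follows that the first term of $g$ is $C$-smooth and that $g_i$ is $C\sqrt m$-smooth.

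For $\|x\|<2R$ the Hessian of $g$ is at least $\mu_0I$. For $\|x\|>2R$ the Hessian of $(\|x\|-R)_+^2$ is at least $I$, so the same bound holds once $C_1$ is large. Also $g\ge0=g(x^\star)$ and $g(0)\le r$. This proves (a), and (5) gives (b).

**Step 5: what a query reveals.** Draw $U$ and all frames independently and uniformly. Order the gates by stage, and by index within a stage. We simulate the algorithm while disclosing this randomness gradually.

At each time there is a *current gate*, initially the first, and a set $\mathcal S\subseteq[m]$, initially empty. The disclosed data are:

- the columns of $U$ for all blocks up to and including the block $y$ of the current gate;
- the frames of all earlier gates;
- the vectors $v_l$, $l\in\mathcal S$, of the current gate.

A query to $g_i$ adds $i$ to $\mathcal S$. If $|\mathcal S|\ge\alpha^2m/4$ after the answer, the next gate becomes current and $\mathcal S$ is emptied. Take $c<\alpha^2/4$. Then $c\,mNJ$ queries cannot complete the last gate, and $|\mathcal S|<\alpha^2m/4$ whenever the algorithm chooses a point.

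Call a point $x$ with $\|x\|\le4R$ *good* if the following hold, in the coordinates $w^k$, at the time it is chosen:

1. Every undisclosed block has norm at most $\tau/2$.
2. At the current gate, $\sum_{l\notin\mathcal S}u_l^2\le\alpha^2\tau^2$.

We show that at a good point, the value and gradient of $g_i$ are determined by the disclosed data and the current $v_i$.

By condition 1 and (G3), all later $\Gamma$ terms vanish near $x$. So do all later $H$ and $h_i$ terms. Near $x$, no $s_j$ depends on an undisclosed block, and the current gate has $\chi(s_j)=1$. All earlier terms thus involve only disclosed data.

At the current gate, $|u|\le\sqrt{|\mathcal S|/m}\,\rho+\alpha\tau\le\alpha\rho/2+\alpha\tau$, so $y$ is closed. By (G3), the contribution of this gate to $F+\mathcal E_i$ agrees in value and gradient with $\delta_k^2$ times
$$W(y)+\sqrt m\,h_i(y)=V(\rho)-\gamma\varphi(\rho)\Big[\sqrt m\,\psi(u_i)+\frac1{\sqrt m}\sum_{l=1}^m\big(u_l-\psi(u_l)\big)\Big].$$
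For $l\notin\mathcal S$ we have $|u_l|<1$, so $u_l-\psi(u_l)$ vanishes near $x$. The sum can therefore be restricted to $\mathcal S$, as required.

In the simulation, answer every query with $\|x\|\le4R$ by these truncated formulas, whether or not the point is good. For $\|x\|>4R$ give the true answer, which involves no randomness. Each chosen point is then a function of the disclosed data and the algorithm's random seed.

Given these, the undisclosed columns of $U$ are uniform in the orthogonal complement of the disclosed ones. The same holds for the undisclosed vectors of the current frame. For $\|x\|\le4R$, the total squared norm of the undisclosed blocks thus has expectation at most $16R^2\delta_J^{-2}d_0/d$. The sum in condition 2 has expectation at most $16R^2\delta_J^{-2}m/p$.

Choose $p$ large, and then $d$ large. By Markov's inequality and a union bound, with probability at least $9/10$ every query and the output are either good or outside the ball of radius $4R$. On this event the simulation coincides with the real run.

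If $\|\hat x\|>2R$, then $g(\hat x)\ge R^2\ge N$. Otherwise $\hat x$ is good, and its undisclosed coordinate $t^J_{N+1}$ is at most $\tau/2$. Then (4) gives $g(\hat x)\ge N\delta_J^2=16^{1-J}N$. This proves (c). ∎

### B.3 Proof of Theorems 2 and 3

**Upper bounds.** Proposition 1 gives the upper bound of Theorem 2. For Theorem 3, use $\|x-x^\star\|^2\le2(f(x)-f^\star)/\mu$ and restart either method. The expected error halves every $O(\min\{\kappa,n+n^{3/4}\sqrt\kappa\})$ queries. The term $n$ can be dropped, since $n^{3/4}\sqrt\kappa\le\kappa$ implies $n\le n^{3/4}\sqrt\kappa$.

**From $m$ to $n$ losses.** Let $m\le n$. Split $[n]$ into $m$ groups of sizes $n_i\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$. Give each member of group $i$ the loss $\frac n{mn_i}g_i$. These weights lie in $[\frac12,2]$, and the average is $f=g$.

Let $C,c$ be the constants of Lemma 4. Part (b) gives $\sigma_f^2\le C\sqrt m$. If $N\ge2C\sqrt m$, it gives $\frac14f\le f_i\le3f$, and hence $\sigma_f^2=0$.

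An algorithm with at most $c\,mNJ/10$ expected queries exceeds $c\,mNJ$ queries with probability at most $1/10$. By part (c), its expected error on the random instance exceeds $\varepsilon_0=16^{1-J}N/2$.

Rescaling arguments and values leaves $K$, $S$, $\kappa$ and $\Delta/\varepsilon$ unchanged. So it remains to choose $m$, $N$ and $J$. Let $B=4C^2/c$.

**Convex case.** Take $J=1$ and $S'=\max\{1,S\}$. The instance has $LD^2/\varepsilon_0\le B\sqrt mN^2$ and $\sigma_f^2/\varepsilon_0\le B\sqrt m/N$. It is interpolated if $B\sqrt m\le N$. After rescaling, it therefore belongs to the class whenever
$$m\le n,\qquad B\sqrt m\,N^2\le K,\qquad B\sqrt m\le NS'.$$
Put $K'=K/B$ and choose
$$m=\Big\lfloor\min\Big\{n,\ K'^2,\ \Big(\frac{S'\sqrt{K'}}{2B}\Big)^{4/3}\Big\}\Big\rfloor,\qquad N=\big\lfloor\sqrt{K'}\,m^{-1/4}\big\rfloor .$$
For large $K_0$ both are at least $1$, so $N\ge\frac12\sqrt{K'}m^{-1/4}$ and all three conditions hold. The complexity is therefore
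$$\Omega(mN)=\Omega\big(\min\{n^{3/4}\sqrt K,\ K^2,\ KS'\}\big).$$
If $K\ge\sqrt n$, then $K^2\ge n^{3/4}\sqrt K\ge n$, and this is the claimed bound. If $K<\sqrt n$ and $S'\le K$, it equals $\Omega(KS')$, which again suffices.

In the remaining case, $K<\sqrt n$ and $S>K$, we need $\Omega(\min\{n,KS\})$. A standard instance suffices. Let $m=\min\{n,\lfloor KS/2048\rfloor\}$ and draw independent uniform signs $s_1,\dots,s_m$. On $\mathbb R^m$ define
$$g_i(x)=\frac L8(x_i-\theta s_i)^2+\frac{8\varepsilon}{D^2}\|x\|^2,\qquad\theta=\frac D{\sqrt m}\Big(1+\frac{64m}K\Big),$$
and form $n$ losses as above. For $K\ge64$ they are nonnegative and $L$-smooth. The minimizer has coordinates $s_iD/\sqrt m$, and
$$\sigma_f^2\le f(0)=\frac{L\theta^2}8\le\varepsilon\Big(\frac K{4m}+\frac{1024\,m}K\Big)\le\varepsilon S .$$
With at most $m/2$ expected queries, at least $m/2$ signs remain unseen in expectation. Then $\mathbb E\|\hat x-x^\star\|^2\ge D^2/2$, and strong convexity gives expected error at least $4\varepsilon$. This proves Theorem 2.

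**Strongly convex case.** The instance of Lemma 4 has condition number at most $B\sqrt mN^2$, and $f(0)/\varepsilon_0\le2C\cdot16^{J-1}$. Choose $m$ and $N$ as in the convex case, with $\kappa$ in place of $K$ and $S'=1$. Let $J$ be the largest integer with $2C\cdot16^{J-1}\le\Delta/\varepsilon$. The instance is interpolated, and
$$mNJ=\Omega\big(\min\{\kappa,n^{3/4}\sqrt\kappa\}\log(\Delta/\varepsilon)\big).\qquad∎$$

### B.4 Proof of Lemma 5

Let $g_i=\nabla F_i(w_i)+\beta(w_i-\bar w)$, so that $\nabla_{w_i}P=g_i/n$. The $F_i$ satisfy (SC) and average to $f$. The penalty is convex and vanishes on the diagonal. Hence
$$P(w)-f^\star\le\frac1n\sum_i\langle g_i,w_i-x^\star\rangle.\tag{6}$$

**From $P$ to $f$.** Put $e_i=w_i-\bar w$. In case (b), since $\sum_ie_i=0$ and $\sum_i\nabla f_i(x^\star)=0$,
$$P(w)-f^\star=\frac1n\sum_i\Big[G_i(w_i)-\langle\nabla G_i(y),e_i\rangle+\frac\beta2\|e_i\|^2\Big].$$
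By Lemma 7 and Young's inequality,
$$\langle\nabla G_i(y),e_i\rangle\le\frac{G_i(y)}{2b}+bL\|e_i\|^2,\qquad G_i(w_i)+\frac L2\|e_i\|^2\ge\frac12G_i(\bar w).$$
Therefore
$$f(\bar w)-f^\star\le2\big(P(w)-f^\star\big)+\frac{f(y)-f^\star}b.\tag{7}$$
In case (a) every $\nabla f_i(x^\star)$ is zero, and the same computation gives (7) without its last term. In both cases $P$ is bounded below.

**A potential function.** Let $A(t)=t^2/(4n\Lambda)$, so that $A'^2=A/(n\Lambda)$. Define
$$\Psi=A(t)\big(P(w)-f^\star\big)+\tfrac12\|z-x^\star\|^2 .$$
Fix the state at the start of step 2. For $s>t$ let
$$w_j(s)=z+(t/s)^2(w_j-z),\qquad h(s)=A(s)\big(P(w(s))-f^\star\big),$$
and extend $h$ continuously to $s=t$. Since $w_j'=(A'/A)(z-w_j)$, inequality (6) gives
$$h'(s)=A'(s)\Big[P(w(s))-f^\star+\frac1n\sum_i\langle g_i,z-w_i(s)\rangle\Big]\le A'(s)\,\mathbb E_i\langle g_i,z-x^\star\rangle,$$
where $g_i$ is evaluated at $w(s)$. The expected change of $\Psi$ in step 2 is
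$$\mathbb E\,h(t')-h(t)=\int_t^Th'(s)e^{-(s-t)}ds=\mathbb E\big[h'(t')\mathbf 1_{\{t'<T\}}\big].$$

Now condition on $t'<T$, and evaluate $A$ and $A'$ at $t'$. The function $P$ is $(\Lambda/n)$-smooth in each block, so step 5 decreases it by at least $\|g_i\|^2/(2n\Lambda)$. The same step moves $z$ by $-A'g_i$. The expected change of $\Psi$ in step 5 is thus at most
$$\mathbb E_i\Big[-\frac A{2n\Lambda}\|g_i\|^2-A'\langle g_i,z-x^\star\rangle+\frac{A'^2}2\|g_i\|^2\Big]=-A'\,\mathbb E_i\langle g_i,z-x^\star\rangle\le-h'(t').$$

So $\Psi$ is a supermartingale over iterations. It is bounded below, and the algorithm stops almost surely. Fatou's lemma gives, at termination,
$$\mathbb EP(w)-f^\star\le\frac{\|x_0-x^\star\|^2}{2A(T)}=\frac{2n\Lambda\|x_0-x^\star\|^2}{T^2}.$$
Substitute this into (7), with $\Lambda=2L$ in case (a) and $\Lambda\le4bL$ in case (b). ∎

### B.5 Proof of Theorem 6

Start every run at $x_0=0$, and use the previous output as the anchor. The first anchor is $0$. Measure expected errors in units of $LD^2/n$. By smoothness, the first anchor has error at most $a_0=n$ in these units.

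In the first phase, run $s$ uses $T=4n$ and $b=\sqrt{a_{s-1}}$. By Lemma 5(b), its error is at most
$$a_s:=2\sqrt{a_{s-1}}=4(n/4)^{2^{-s}} .$$
This is at most $8$ after $\lceil\log_2\log_2(4n)\rceil$ runs. Each run costs $5n$ queries in expectation.

In the second phase, run $k$ uses $T=2^{k+3}n$ and $b=8$. Its error is at most $2\cdot4^{-k}$ plus one eighth of the previous error. By induction it is at most $8\cdot4^{-k}$. We stop at the first $k\ge0$ with $4^k\ge8K/n$, when the expected error is at most $\varepsilon$. This phase costs $O(n+\sqrt{nK})$ queries.

Under quadratic growth, use the previous output as both the anchor and the starting point. With $b=4$ and $T=\sqrt{512\,n\kappa}$, Lemma 5(b) shows that each run halves the expected error.

Under interpolation, use Lemma 5(a) instead. One run with $T=\sqrt{8nK}$ reaches expected error $\varepsilon$. Under quadratic growth, each restarted run with $T=\sqrt{32\,n\kappa}$ halves the expected error. ∎
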